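# Pay Once for Disagreement: Tight Bounds on the Label Cost of Not Knowing Future Model Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model is updated many times, and successive updates often change predictions on overlapping inputs. A label bought for one audit can therefore serve later ones, but the auditor must buy it before seeing them. We determine what this ignorance costs, relative to the best auditor that knows every future update. At small tolerance the worst-case ratio of label costs is exactly $2$ when each audit certifies one risk difference. When each audit certifies many slices simultaneously, it tends to $9/4$ as the error probability $\delta$ tends to zero. When one error budget must cover every certificate ever issued, the ratio is $\Theta\big(1+\log\log(1/\rho_0)/\log(1/\delta)\big)$, where $\rho_0$ bounds the disagreement rates from below. None of these bounds depends on the number of updates, slices, or inputs. In particular, the logarithm in the update index charged by a union schedule is unnecessary. We also give an explicit protocol with finite-sample guarantees. On every sequence of single comparisons, its cost is within a constant factor of any clairvoyant auditor working at a slightly smaller tolerance, and we show that this slack cannot be removed.

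## 1. Introduction

Before a candidate model $g$ replaces an incumbent $f$, an operator wants evidence that the risk difference $\Delta$ is small or negative. Balachandran (2026) shows that the worst-case label cost of this evidence at tolerance $\varepsilon$ is $\widetilde\Theta(\rho^2/\varepsilon^2)$, where $\rho$ is the rate at which the two models disagree. To cover a sequence of updates, that paper runs each audit on fresh traffic and gives audit $k$ a share proportional to $k^{-2}$ of the error budget. The lifetime bill is then the sum of the individual bills, each inflated by a logarithm of its index.

Both charges can be wasteful. If updates keep changing the same borderline inputs, old labels remain informative. If many updates are nearly identical, their certificates tend to fail together, and a union bound counts the same failure many times. An auditor who knew the whole sequence could exploit both effects by solving one design problem. A real auditor sees one update at a time and cannot return a label or retract a certificate. We ask how much more it must pay.

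**The price of going online.** Buying resources irrevocably to meet constraints that arrive over time is an online covering problem, and such problems usually cost a factor that grows with the size of the instance. For update audits they do not.

| Requirement | Worst-case ratio of online to clairvoyant labels, as $\varepsilon\to0$ |
|---|---|
| Error $\delta$ per audit, one comparison per audit | exactly $2$ |
| Error $\delta$ per audit, any number of slices or comparisons | $9/4+o(1)$ as $\delta\to0$ |
| Error $\delta$ for the entire lifetime | $\Theta\big(1+\frac{\log\log(1/\rho_0)}{\log(1/\delta)}\big)$ |

The benchmark ranges over all clairvoyant auditors, including those that sample adaptively and use arbitrary estimators.

The scope is as follows. Labels are binary, their law does not drift, and candidates are built without access to the audit labels. The ratios in the table are limits on a fixed but arbitrary finite input space. The results in Sections 5.1 to 5.3 hold at every tolerance.

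**Contributions.**

1. **A protocol that reuses labels.** ACCRUE (Section 4) is valid in finite samples (Theorem 2). Over any number of audits it uses at most $4\rho_*^2\varepsilon^{-2}\log(2/\delta)$ labels in expectation, where $\rho_*$ is a joint disagreement rate of the sequence (Theorem 3).
2. **Optimality on every sequence.** ACCRUE is within a constant factor of every clairvoyant auditor at a slightly smaller tolerance (Theorem 4). At equal tolerances no constant factor is possible (Proposition 5).
3. **Exact constants.** We prove the ratios $2$ and $9/4$, with matching upper and lower bounds (Theorem 6).
4. **Lifetime soundness without a union bound over updates.** We determine the ratio under a single error budget up to absolute constants (Theorem 7). This is the main result. Its difficulty is that early certificates use only the labels then available, while the benchmark uses its final sample for all of them.

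## 2. Related Work

**Auditing one update.** Sawade et al. (2012) choose labels to compare two fixed models. Balachandran (2026) gives anytime-valid verdicts, a zero-label tier, and a matching lower bound for one pair. Zhou et al. (2026) derive growth-optimal labeling designs for a single sequential decision, and Zhang et al. (2026) certify non-regression on several slices. We study how to share labels across audits that have not yet been announced.

**Test-set reuse.** Renggli et al. (2019) reuse one test set across commits under a union bound, and already observe that only disagreements need labels. Mania et al. (2019) and Feng et al. (2022) use similarity between models to soften the union bound on a given test set. These works do not compare their label cost with the best possible for the realized sequence.

**Designs for many estimands.** Optimal allocation for a known list of estimands is classical in survey sampling (Bethel, 1989), and $\rho_*^2$ is the dual value of that problem. Related designs appear in linear bandits (Fiez et al., 2019), where Katz-Samuels et al. (2020) replace the union bound by a Gaussian width. We claim no novelty for these offline quantities. Kadane (2005) grows an allocation for one estimand under an unknown budget. Cohen (2015) serves several objectives by taking the pointwise maximum of their sampling probabilities, and Sun and Li (2026) coordinate evaluation samples with prescribed quotas. For our objective the pointwise maximum can lose a factor $\sqrt K$ over $K$ updates (Section 6).

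**Online algorithms.** Online covering has logarithmic competitive ratios in general (Alon et al., 2009; Azar et al., 2014). The closest question we know is that of Nikolov et al. (2026), who answer linear queries online and match the offline factorization norm up to logarithmic factors. Their resource is privacy rather than labels.

We borrow several ideas. The square-root accumulation in Theorem 3 is that of AdaGrad (Duchi et al., 2011), and our estimator is of the type introduced by Catoni (2012). The numbers $2$ and $9/4$ are values of $(1+p)^{1/p}$, the constant in the negative-exponent Hardy inequality (Knopp, 1928). Hardy's inequality also appears in online speed scaling (Bansal et al., 2007). Passing from an online game to a martingale by minimax duality is standard in online learning (Abernethy et al., 2009).

## 3. Setting and the Price of Going Online

Inputs have law $\mu$ on $\mathcal X$. Unlabeled traffic is free, so we treat $\mu$ as known. Labels lie in $\{-1,1\}$, and $\theta(x)=\mathbb E[Y\mid X=x]$ is unknown and unrestricted. Under $0/1$ loss, the loss of $g$ minus the loss of $f$ at $(x,y)$ is $d(x)y$, where $d=(f-g)/2$. We therefore call a function $d:\mathcal X\to\{-1,0,1\}$ a *comparison* and write
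$$\Delta(d)=\int d\,\theta\,\mathrm d\mu,\qquad \rho(d)=\int|d|\,\mathrm d\mu .$$
We assume $\rho(d)>0$. The contribution of a slice $A$ to the risk difference is $\Delta(d\mathbf 1_A)$, so slices are comparisons too.

A *history* is a sequence $S=(\mathcal D_1,\dots,\mathcal D_K)$ of finite nonempty sets of comparisons. It is *simple* if each $\mathcal D_k$ is a single comparison $d_k$.

**Assumption 1 (Label-independent updates).** The history is fixed independently of the audit labels, and $\theta$ does not change over time.

Promotion decisions may still depend on the labels. It suffices to let $\mathcal D_k$ compare candidate $k$ with all earlier candidates.

**Auditors.** At step $k$ the auditor requests labels at inputs of its choice, adaptively and possibly at random. Each request returns an independent draw of $Y$ given $x$. Using all labels so far, it then publishes final estimates $\widehat\Delta_k(d)$ for $d\in\mathcal D_k$. Audit $k$ fails on the event
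$$F_k=\Big\{\max_{d\in\mathcal D_k}|\widehat\Delta_k(d)-\Delta(d)|\ge\varepsilon\Big\}.$$
Outside $F_k$, an estimate below $\varepsilon$ certifies $\Delta<2\varepsilon$, and any other estimate certifies $\Delta>0$. These are the SAFE$(2\varepsilon)$ and REGRESSION verdicts of Balachandran (2026).

An auditor is *per-audit valid* if $\mathbb P_\theta(F_k)\le\delta$ for all $k$ and $\theta$. It is *lifetime valid* if $\mathbb P_\theta(\bigcup_kF_k)\le\delta$ for all $\theta$. Its cost is the supremum over $\theta$ of its expected number of labels. It is *online* if its behavior through step $k$ depends on $S$ only through $\mathcal D_1,\dots,\mathcal D_k$. A *clairvoyant* auditor knows $S$ from the start, and $\mathrm{OPT}_\varepsilon(S)$ is the infimum of the costs of valid clairvoyant auditors.

**The price.** A *menu* $\mathcal S$ is a finite set of histories on a finite $\mathcal X$, closed under taking nonempty prefixes. For either notion of validity, define
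$$\operatorname{price}(\mathcal S)=\limsup_{\varepsilon\to0}\ \inf_{\mathcal A}\ \max_{S\in\mathcal S}\frac{\operatorname{cost}(\mathcal A,S)}{\mathrm{OPT}_\varepsilon(S)},$$
where $\mathcal A$ ranges over online auditors that are valid on every history in $\mathcal S$.

Letting the auditor know the menu strengthens our lower bounds without weakening the upper bounds. The histories with no repeated audit form one finite menu, and a repeated audit can be given its earlier answer.

## 4. The ACCRUE Protocol

The protocol handles simple histories on any input space. Audit $k$ may have its own $\varepsilon_k$ and $\delta_k$, and $d_k$ may take any values in $[-1,1]$. This covers losses that read scores, since for binary labels every paired loss difference equals a known function of $x$ plus $d(x)y$.

Fix a parameter $a\ge1$, and put $L_k=\log(2/\delta_k)$ and $s_k=(a+1)L_k/\varepsilon_k$. The protocol keeps a label density $q$ on $\mathcal X$, starting from $q_0=0$. It measures its remaining uncertainty about update $k$ by
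$$H_k(q)=\int w_k(x,q(x))\,\mathrm d\mu(x),\qquad w_k(x,u)=\sqrt{u^2+s_k^2d_k(x)^2}-u .$$
Where labels are plentiful, $w_k\approx s_k^2d_k^2/(2q)$ measures variance. Where there are none, $w_k=s_k|d_k|$ measures worst-case bias. When update $k$ arrives, the protocol takes three steps.

1. **Raise the density.** Starting from $q_{k-1}$, follow $\partial q(x)/\partial\lambda=w_k(x,q(x))$ until $H_k(q)\le aL_k$. Call the result $q_k$ and the elapsed time $\lambda_k$.
2. **Buy the difference.** Label the points of a fresh Poisson process with intensity $(q_k-q_{k-1})\,\mathrm d\mu$.
3. **Estimate.** Summing over all labeled pairs bought so far, publish
$$\widehat\Delta_k=\frac1{s_k}\sum_{(x,y)}\operatorname{arsinh}\frac{s_kd_k(x)y}{q_k(x)} .$$

Step 1 terminates, because along the flow $w_k$ is bounded and tends to zero pointwise. The expected number of labels after $K$ audits is $Q_K=\int q_K\,\mathrm d\mu$, whatever $\theta$ is. An update with $\rho(d_k)\le a\varepsilon_k/(a+1)$ needs no new labels, so the zero-label tier is built in.

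## 5. Theory

Throughout, all error probabilities are at most $1/10$. Proofs are in Appendix B.

### 5.1 Validity

**Theorem 2 (Finite-sample validity).** For every $\theta$ and $k$, ACCRUE satisfies $\mathbb P_\theta\big(|\widehat\Delta_k-\Delta(d_k)|\ge\varepsilon_k\big)\le\delta_k$.

### 5.2 Label-complexity upper bound

Define the *joint disagreement rate*
$$\rho_*=\max_{\pi}\int\Big(\sum_{k\le K}\pi_kd_k^2\Big)^{1/2}\mathrm d\mu ,$$
where $\pi$ ranges over probability vectors. It equals $\max_k\rho(d_k)$ for nested disagreement regions and $(\sum_k\rho(d_k)^2)^{1/2}$ for disjoint ones.

**Theorem 3 (Labels over a lifetime).** With $a=1$, for every $K$,
$$Q_K\le4\max_\pi\bigg(\int\Big(\sum_{k\le K}\pi_k\frac{L_kd_k^2}{\varepsilon_k^2}\Big)^{1/2}\mathrm d\mu\bigg)^2 .$$
For common $\varepsilon$ and $\delta$, the right side is $4\rho_*^2\varepsilon^{-2}\log(2/\delta)$.

### 5.3 Matching lower bounds on every history

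Theorem 3 ignores the option of leaving a small part of each disagreement region unlabeled. The protocol uses that option, and the next result shows that it misses no other saving.

**Theorem 4 (Optimality on every history).** Fix any simple history.

(i) Suppose that for each $k$ a clairvoyant procedure issues SAFE with probability at most $\delta_k$ whenever $\Delta(d_k)\ge\varepsilon_k/4$, and with probability at least $1-\delta_k$ when $\theta=0$. If it requests $N$ labels in expectation under $\theta=0$, then ACCRUE with $a=1$ has $Q_K\le N$.

(ii) Let $0<\eta<1/3$. If a clairvoyant auditor of cost $N$ is per-audit valid at tolerances $(1-3\eta)\varepsilon_k$ and levels $\delta_k$, then ACCRUE with $a=1/\eta$ has $Q_K\le2\eta^{-2}\log(1/\eta)\,N$.

**Proposition 5 (Some slack is necessary).** For every $\varepsilon\le1/4$ there is a menu of simple histories with $\mathrm{OPT}_\varepsilon(S)\le\lceil8\log(2/\delta)\rceil$ for all $S$, on which every per-audit valid online auditor has cost at least $0.4(\lfloor1/\varepsilon\rfloor-1)$ for some $S$.

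This menu is tuned to $\varepsilon$, with disagreement rates just above the zero-label threshold. On a fixed menu the effect disappears as $\varepsilon\to0$, and exact constants emerge.

### 5.4 Exact prices, with and without slices

**Theorem 6 (Per-audit price).** Under per-audit validity:

(a) for every $\delta$, the supremum of $\operatorname{price}(\mathcal S)$ over menus of simple histories is $2$;

(b) the supremum of $\operatorname{price}(\mathcal S)$ over all menus tends to $9/4$ as $\delta\to0$.

Both constants come from convexity. If $n_x$ labels are bought at $x$, the variance of one comparison is linear in the variables $n_x^{-1}$. The expected largest error over many slices is convex in the variables $n_x^{-1/2}$. We show that covering constraints convex in $n^{-p}$ have competitive ratio exactly $(1+p)^{1/p}$.

### 5.5 One error budget for all promotions

**Theorem 7 (Lifetime price).** There are absolute constants $c,C>0$ such that the following holds for all $\rho_0\le1/16$. Under lifetime validity, the supremum of $\operatorname{price}(\mathcal S)$ over menus whose comparisons all have $\rho(d)\ge\rho_0$ lies between
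$$c\Big(1+\frac{\log\log(1/\rho_0)}{\log(1/\delta)}\Big)\quad\text{and}\quad C\Big(1+\frac{\log\log(1/\rho_0)}{\log(1/\delta)}\Big).$$
The lower bound already holds for simple histories.

The price is thus an absolute constant whenever $\delta\le1/\log(1/\rho_0)$, however many certificates are issued and however they are correlated. The proof shows that the iterated logarithm is purely the cost of not knowing the scale of the final bill. If that scale is known, a constant factor suffices (Lemma 12).

## 6. Worked Examples

**A shared core.** Let each of $K$ updates change a common region of mass $\rho$ and its own private region of mass $\rho/\sqrt K$. Assume $\rho(1+\sqrt K)\le1$ and $\varepsilon\ll\rho$, and count labels in units of $\rho^2\varepsilon^{-2}\log(2/\delta)$.

- Fresh audits cost order $K$.
- Reusing labels, and topping up each disagreement region to the density that its own audit would choose, costs order $\sqrt K$.
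- Here $\rho_*=\max_\pi\big(\rho+\rho\sum_k\sqrt{\pi_k/K}\big)=2\rho$, so ACCRUE costs at most $16$.

ACCRUE keeps adding labels to the core as it recurs, which lets it label each private region lightly.

**Near-duplicates.** Now shrink the private regions to total mass $\rho/K$. A clairvoyant lifetime-valid auditor estimates the core once and spends $O(\rho^2\varepsilon^{-2}\log(1/\delta))$ labels in all. Any schedule with $\sum_k\delta_k\le\delta$ has some $\delta_k\le\delta/K$, so it needs order $\rho^2\varepsilon^{-2}\log(K/\delta)$ labels even with perfect reuse. As $\varepsilon\to0$, the auditor of Theorem 7 avoids this $\log K$.

## 7. Limitations and Scope

**Computation.** The auditor of Theorem 7 comes from a minimax argument over a very large finite game. We have no efficient version, and we have not optimized its constants.

**Feedback.** If candidates depend on past verdicts, ACCRUE stays valid under the usual union bound over the tree of verdicts (Renggli et al., 2019; Feng et al., 2022). To see this, realize the labeled points as those under the graph of $q_k$ in one Poisson process on $\mathcal X\times[0,\infty)$. Each node of the tree then has a fixed estimator. We claim no optimality in that setting.

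**Label law.** Costs are worst case over $\theta$, so we do not capture savings from low noise or from updates far from the decision threshold. Under drift, old labels are biased and our guarantees do not apply.

**Evidence.** The results are theoretical, and we report no experiments.

## 8. Conclusion

The label cost of a sequence of updates is governed by how their disagreement regions overlap, and an auditor can exploit that overlap without seeing it in advance. With per-audit error budgets, foresight is worth a factor of $2$, or $9/4$ with slices at small $\delta$. With a lifetime budget it is worth at most an iterated logarithm. An efficient protocol attaining the lifetime bound is the main open problem.

## Appendix A. The Gaussian Reduction

Let $\mathcal X$ be finite. A *design* is a vector $n\in(0,\infty)^{\mathcal X}$, with size $|n|=\sum_xn_x$. Let $G_n$ have independent $N(0,1/n_x)$ coordinates, and define
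$$\|z\|_{\mathcal D}=\max_{d\in\mathcal D}\Big|\sum_x\mu_xd(x)z_x\Big|,\qquad \psi_{\mathcal D}(n)=\mathbb P(\|G_n\|_{\mathcal D}\ge1).$$
A subscript $S$ stands for the union of the sets in $S$. We write $\bar\Phi$ for the standard normal tail and use three standard facts (Anderson, 1955; Ledoux and Talagrand, 1991).

- **Anderson's inequality.** The probability that a centered Gaussian vector lies in a symmetric convex set does not increase under a shift. Hence it does not increase when independent noise is added.
- **Gaussian isoperimetry.** If $M$ is a $\sigma$-Lipschitz function of a standard normal vector and $\mathbb P(M>t)\le\bar\Phi(z)$, then $\mathbb P(M>t+\sigma u)\le\bar\Phi(z+u)$ for $u\ge0$. For $M=\|G_n\|_{\mathcal D}$, one may take $\sigma$ to be the largest standard deviation of its linear forms.
- **Lévy's inequality.** Partial sums $V_1,\dots,V_m$ of independent symmetric random vectors satisfy $\mathbb P(\max_i\|V_i\|>u)\le2\,\mathbb P(\|V_m\|>u)$ for every seminorm.

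A *Gaussian rule* opens finitely many batches along a history, without looking at their values. A batch of size $b$ at $x$ returns $\theta_x$ plus independent $N(0,1/b)$ noise. At each step the rule estimates every $\theta_x$ by a prescribed convex combination of the batches opened so far at $x$, and plugs these estimates into $\Delta(d)$. Its size is the sum of its batch sizes. We allow a random choice among finitely many such rules.

**Lemma 8 (From rules to auditors).** Suppose that on each history in a menu, a Gaussian rule makes an error of size at least $1$ with probability strictly below $\delta$, either per audit or over the lifetime. For all small $\varepsilon$ there is an auditor that is valid in the same sense and has cost $\varepsilon^{-2}(\text{expected size}+o(1))$. It is online if the rule is.

*Proof.* Replace a batch of size $b$ by the mean of $\lceil b/\varepsilon^2\rceil$ labels. Suppose validity fails along a sequence $\varepsilon\to0$. Pass to a subsequence on which the offending history and step are fixed and the offending parameters converge to some $\theta$. By the Lindeberg central limit theorem, the batch errors divided by $\varepsilon$ converge to independent $N(0,(1-\theta_x^2)/b)$ variables.

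The failure set is closed, and its complement is symmetric and convex. By the portmanteau theorem and Anderson's inequality, the upper limit of the failure probability is at most that of the Gaussian rule. This is a contradiction. ∎

For the converse, let $m=\lceil1/\varepsilon\rceil$ and draw the variables $(1+\theta_x)/2$ independently from $\mathrm{Beta}(m+1,m+1)$. Take any auditor of finite cost. Let $\mathcal H_k$ be everything it has seen by the end of step $k$, including its own randomness, and let $N_{k,x}$ count its labels at $x$. Define the random design
$$\tilde n_{k,x}=\frac{\varepsilon^2(N_{k,x}+2m+3)}{1-m^{-1/2}} .$$
It is nondecreasing in $k$, and
$$\mathbb E|\tilde n_K|\le(1+o(1))\,\varepsilon^2\operatorname{cost}+o(1).\tag{1}$$

**Lemma 9 (From auditors to designs).** Given $\mathcal H_k$, the coordinates of $\theta$ are independent, and
$$\mathbb P(F_k\mid\mathcal H_k)\ge\psi_{\mathcal D_k}(\tilde n_k)-R_k,$$
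where $R_k\ge0$ and $\mathbb ER_k\to0$ as $\varepsilon\to0$, uniformly over auditors and histories.

*Proof.* The sampling and stopping rules cancel from Bayes' formula. The posterior is therefore a product of Beta laws with all parameters at least $m+1$. If $\bar\theta_x$ is the posterior mean of $\theta_x$, the posterior variance is $(1-\bar\theta_x^2)/(N_{k,x}+2m+3)$.

By Stirling's formula and Scheffé's lemma, the total variation distance between a Beta law and the normal law with the same mean and variance tends to zero as the smaller parameter tends to infinity. Also $\mathbb E\bar\theta_x^2\le\mathbb E\theta_x^2=1/(2m+3)$. So outside an event of probability at most $|\mathcal X|m^{-1/2}$, we have $\bar\theta_x^2\le m^{-1/2}$ for all $x$.

In that case the posterior law of $(\theta-\bar\theta)/\varepsilon$ is within $o(1)$ of a centered product Gaussian with variances at least $1/\tilde n_{k,x}$. The published estimates are constants given $\mathcal H_k$. Anderson's inequality, applied to the vector of linear forms and the cube $(-1,1)^{\mathcal D_k}$, gives the claim. ∎

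## Appendix B. Proofs

### B.1 Proof of Theorem 2

Drop the index $k$. The labeled inputs form a Poisson process with intensity $q\,\mathrm d\mu$. Since $e^{\pm\operatorname{arsinh}v}=\sqrt{1+v^2}\pm v$, Campbell's formula gives
$$\log\mathbb E\,e^{\pm s\widehat\Delta}=\int_{q>0}q\Big(\sqrt{1+s^2d^2/q^2}\pm\frac{sd\theta}q-1\Big)\mathrm d\mu=\int_{q>0}(w\pm sd\theta)\,\mathrm d\mu .$$
Where $q=0$ we have $w\pm sd\theta=s|d|\pm sd\theta\ge0$. The right side is therefore at most $H(q)\pm s\Delta$. By Markov's inequality, each tail has probability at most $e^{aL-s\varepsilon}=\delta/2$. ∎

### B.2 Proof of Theorem 3

By the definition of $w_k$,
$$w_k(x,u)^2+2u\,w_k(x,u)=s_k^2d_k(x)^2 .\tag{2}$$
Along the flow this gives $\partial(q^2)/\partial\lambda\le s_k^2d_k^2$, so $q_K^2\le\sum_k\lambda_ks_k^2d_k^2$. While the flow runs, $\int q\,\mathrm d\mu$ grows at rate $H_k(q)\ge L_k$, so $Q_K\ge T:=\sum_k\lambda_kL_k$.

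If $T=0$, then $Q_K=0$. Otherwise put $\pi_k=\lambda_kL_k/T$. Since $s_k^2/L_k=4L_k/\varepsilon_k^2$,
$$Q_K\le2\sqrt T\int\Big(\sum_k\pi_k\frac{L_kd_k^2}{\varepsilon_k^2}\Big)^{1/2}\mathrm d\mu .$$
Use $T\le Q_K$, divide by $\sqrt{Q_K}$, and square. ∎

### B.3 Proof of Theorem 4

*Comparison with a fixed density.* Suppose that $H_k(q^\circ)\le\gamma aL_k$ for all $k$, where $\gamma<1$. The function $w_k(x,\cdot)$ is nonincreasing. So while the flow runs, $\int(q-q^\circ)_+\,\mathrm d\mu$ grows at rate at most
$$\int_{q\ge q^\circ}w_k(x,q(x))\,\mathrm d\mu\le H_k(q^\circ)\le\gamma H_k(q).$$
This is $\gamma$ times the growth rate of $\int q\,\mathrm d\mu$. Hence $Q_K-\int q^\circ\mathrm d\mu\le\gamma Q_K$, that is,
$$Q_K\le\frac1{1-\gamma}\int q^\circ\,\mathrm d\mu.\tag{3}$$

*Change of measure.* Consider the expected measure of the clairvoyant's label requests under $\theta=0$. Let $\nu$ be the density of its absolutely continuous part with respect to $\mu$, so $\int\nu\,\mathrm d\mu\le N$. All alternatives below are set to zero on a $\mu$-null set carrying the singular part. For $\sup|\theta|<1$, the chain rule for relative entropy and data processing, as in Kaufmann et al. (2016, Lemma 1), give for every event $E$
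$$\mathrm{kl}\big(\mathbb P_0(E),\mathbb P_\theta(E)\big)\le I(\theta):=\frac12\int\nu\log\frac1{1-\theta^2}\,\mathrm d\mu .\tag{4}$$

Fix $k$, $\alpha>0$, and $t\in(0,1)$. Suppose that $H:=H_k(\alpha\nu)$ exceeds $T:=\gamma aL_k$. Write $w=w_k(x,\alpha\nu(x))$ and define
$$\theta=\frac{tT}{H}\cdot\frac{w}{s_kd_k},$$
with $\theta=0$ where $d_k=0$. Then $|\theta|\le t$ and $\Delta(d_k)=tT/s_k$. By (2), $\nu w^2/(s_kd_k)^2\le w/(2\alpha)$, so $\int\nu\theta^2\,\mathrm d\mu\le t^2T/(2\alpha)$. Convexity of $v\mapsto-\log(1-v)$ on $[0,t^2]$ now gives
$$\Delta(d_k)=\frac{t\gamma a}{a+1}\,\varepsilon_k,\qquad I(\pm\theta)\le\frac{\gamma aL_k}{4\alpha}\log\frac1{1-t^2}.\tag{5}$$

*Part (i).* Take $(a,\gamma,\alpha,t)=(1,\frac23,\frac13,\frac34)$. Then (5) gives $\Delta(d_k)=\varepsilon_k/4$ and $I(\theta)<0.42L_k$. Applying (4) to the SAFE verdict gives
$$I(\theta)\ge\mathrm{kl}(1-\delta_k,\delta_k)\ge0.8\log(0.9/\delta_k)\ge L_k/2,$$
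a contradiction. So $H_k(\nu/3)\le\frac23L_k$ for every $k$, and (3) yields $Q_K\le N$.

*Part (ii).* Take $a=1/\eta$, $\gamma=t=1-\eta$, and $\alpha=2\eta^{-1}\log(1/\eta)$. Then (5) gives $\Delta(d_k)\ge(1-3\eta)\varepsilon_k$ and $I(\pm\theta)\le L_k/8$.

Under $\mathbb P_0$, the clairvoyant's $k$th estimate is nonpositive with probability at least $1/2$, or nonnegative with probability at least $1/2$. The first event is a failure under $\theta$, and the second is a failure under $-\theta$. So (4) gives $I\ge\mathrm{kl}(\frac12,\delta_k)\ge\frac12(L_k-\log8)>L_k/8$, using $L_k\ge\log20$. This is again a contradiction, and (3) with $q^\circ=\alpha\nu$ yields $Q_K\le\alpha N/\eta$. ∎

### B.4 Proof of Proposition 5

Let $K=\lfloor1/\varepsilon\rfloor-1$, and let $U_1$ consist of $2^K$ atoms of mass $b=\varepsilon2^{-K}$. A history is specified by nested sets $U_k$, each containing half of the previous one. Its $k$th comparison is the indicator of $A_k=U_k\cup\{y_k\}$, where $y_k$ is a new atom whose mass makes $\mu(A_k)=\varepsilon+b/2$. The total mass used is at most $(K+1)\varepsilon\le1$.

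A clairvoyant picks $x\in U_K$ and labels it $\lceil8\log(2/\delta)\rceil$ times. By Hoeffding's inequality, the sample mean $\hat\theta_x$ has error below $1/2$ with probability at least $1-\delta$. The estimate $b\hat\theta_x$ then has error below $b/2+(\varepsilon-b/2)=\varepsilon$ in every audit.

For an online auditor, consider the event that it has no label in $A_k$ at the end of step $k$. Restricted to this event, its transcript has the same law under $\theta=0$ and $\theta=\pm\mathbf 1_{A_k}$. Any estimate fails under one of the last two, so the event has probability at most $2\delta$. Under $\theta=0$, the set $A_k$ therefore holds at least $0.8$ labels in expectation.

Choose $U_{k+1}$ to be a half of $U_k$ with the smaller expected count. The $K$ disjoint sets $A_k\setminus U_{k+1}$ then each hold at least $0.4$ labels in expectation. ∎

### B.5 Proof of Theorem 6

We attach a set of designs to each audit. In case (a), let $p=1$, let $\bar\Phi(z)=\delta/2$, and put
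$$\mathcal C(\{d\})=\Big\{n:\ z^2\sum_x\mu_x^2d(x)^2/n_x\le1\Big\}.$$
In case (b), let $p=1/2$ and put
$$\mathcal C(\mathcal D)=\{n:\ \mathrm{CVaR}(\|G_n\|_{\mathcal D})\le1\}.$$
Here $\mathrm{CVaR}(M)=\inf_t\{t+\mathbb E(M-t)_+/\delta\}$ is the average of the upper $\delta$ fraction of the quantiles of $M$. It is monotone, convex, and positively homogeneous (Rockafellar and Uryasev, 2000).

As a function of $\sigma=n^{-1/2}$, the quantity $\mathrm{CVaR}(\|G_n\|_{\mathcal D})$ is convex and extends to an even function of each coordinate. It is thus nondecreasing in each $\sigma_x>0$, and hence also convex in $n$. In both cases $\mathcal C$ is nonempty, relatively closed, closed under increasing coordinates, and convex in the variables $n_x^{-p}$.

**Lemma 10 (Validity as a constraint).** There is $\kappa=\kappa(\delta)$, equal to $1$ in case (a) and tending to $1$ as $\delta\to0$ in case (b), such that for every $c>1$:

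(i) if $n\in\mathcal C(\mathcal D)$, then $\psi_{\mathcal D}(cn)<\delta$;

(ii) for small $\varepsilon$, every per-audit valid auditor has $c\kappa\,\mathbb E\tilde n_k\in\mathcal C(\mathcal D_k)$.

*Proof.* Part (i) is immediate in case (a). In case (b), $\mathbb P(M\ge\sqrt c)\ge\delta$ would force $\mathrm{CVaR}(M)\ge\sqrt c$.

For (ii), Lemma 9 gives $\mathbb E\psi(\tilde n_k)\le\delta+o(1)$. In case (a), $\psi(n)=2\bar\Phi(\sqrt{h(n)})$ with $h(n)=(\sum_x\mu_x^2d(x)^2/n_x)^{-1}$. The function $h$ is concave, and $v\mapsto\bar\Phi(\sqrt v)$ is convex and decreasing. So $\psi$ is convex, and Jensen's inequality gives $\psi(\mathbb E\tilde n_k)\le\delta+o(1)$, which proves the claim.

In case (b), let $\eta=1/\log(1/\delta)$ and $\bar\Phi(z')=2\delta/\eta$, so that $z'>0$. By Markov's inequality, for small $\varepsilon$ the event $E=\{\psi(\tilde n_k)\le\bar\Phi(z')\}$ has probability at least $1-\eta$.

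If $\psi(n)\le\bar\Phi(z')$, each linear form in $M=\|G_n\|_{\mathcal D_k}$ has standard deviation at most $1/z'$. Isoperimetry then gives $\mathbb P(M>v/z')\le\bar\Phi(v)$ for $v\ge z'$. Hence
$$\mathrm{CVaR}(M)\le\kappa_0:=\mathrm{CVaR}(N(0,1))/z'.$$
By convexity in $n$, the same bound holds for the design $\mathbb E[\tilde n_k\mid E]$. Since $\mathbb E\tilde n_k\ge(1-\eta)\mathbb E[\tilde n_k\mid E]$, we may take $\kappa=\kappa_0^2/(1-\eta)$. The numerator and denominator of $\kappa_0$ are both asymptotic to $\sqrt{2\log(1/\delta)}$, so $\kappa\to1$. ∎

**Lemma 11 (Online covering).** Let sets $\mathcal C_1,\mathcal C_2,\dots$ with the four properties above arrive online, and let $n_0$ be a design. One can choose $n_k\in\mathcal C_k$ online, with $n_k\ge n_{k-1}$, so that
$$|n_K|\le(1+p)^{1/p}|n^*|\qquad\text{for every }n^*\ge n_0\text{ in }\textstyle\bigcap_{k\le K}\mathcal C_k .$$

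*Proof.* In the variables $u_x=n_x^{-p}$, let $n_k$ minimize
$$\sum_x\big(u_x^{-1/p}+p^{-1}n_{k-1,x}^{1+p}\,u_x\big)$$
over $\mathcal C_k$. This is a Bregman projection. The minimum exists because the objective diverges when any $u_x$ tends to $0$ or $\infty$. With $b_x=n_{k,x}^{1+p}-n_{k-1,x}^{1+p}$, first-order optimality reads
$$\sum_xb_xn_x^{-p}\le\sum_xb_xn_{k,x}^{-p}\qquad\text{for all }n\in\mathcal C_k .$$
Increasing one coordinate of $n_k$ shows that $b_x\ge0$. The mean value theorem then gives $b_xn_{k,x}^{-p}\le(1+p)(n_{k,x}-n_{k-1,x})$.

Take $n=n^*$, sum over $k$, and add $\sum_xn_{0,x}^{1+p}(n^*_x)^{-p}\le|n_0|$. This gives $\sum_xn_{K,x}^{1+p}(n_x^*)^{-p}\le(1+p)|n_K|$. By Hölder's inequality,
$$|n_K|^{1+p}\le|n^*|^p\sum_xn_{K,x}^{1+p}(n_x^*)^{-p}\le(1+p)\,|n^*|^p\,|n_K| .\qquad∎$$

*Upper bound.* Let $V(S)>0$ be the infimum of $|n|$ over $\bigcap_k\mathcal C(\mathcal D_k)$. Lemma 10(ii) and (1) give $\liminf\varepsilon^2\mathrm{OPT}_\varepsilon(S)\ge V(S)/\kappa$.

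Now run Lemma 11, open batches that bring the total size at $x$ to $cn_{k,x}$, and use pooled means. By Lemma 10(i) and Lemma 8, this gives a valid online auditor with
$$\varepsilon^2\operatorname{cost}\le c(1+p)^{1/p}\big(V(S)+|n_0|\big)+o(1).$$
Letting $c\to1$ and $n_0\to0$ shows that $\operatorname{price}(\mathcal S)\le\kappa(1+p)^{1/p}$.

*Lower bound: construction.* Fix an integer $J$ and a number $r\in(0,1)$ with $\sqrt r$ rational. Choose integers $v$ and $b$ so that $v_j=vr^{-j(1+p)}$ and $br^j$ are integers for $0\le j\le J$. Let $\mu$ be uniform on $v_J$ cells of $b$ points each.

A history is specified by sets $\mathcal X=U_0\supset\dots\supset U_J$, where $U_j$ has $br^j$ points in each cell. For $j=0,\dots,J$, stage $j$ has one audit for every set $A$ consisting of the points of $U_j$ in some $v_j$ cells. Thus $|A|=vbr^{-jp}$. The audit is $\{\mathbf 1_A\}$ in case (a), and $\{\mathbf 1_{A'}:\emptyset\ne A'\subseteq A\}$ in case (b). The menu consists of all prefixes of these histories.

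Membership in $\mathcal C$ implies
$$\sum_{x\in A}n_x^{-p}\le T.\tag{6}$$
In case (a), $T=|\mathcal X|^2/z^2$ and the two conditions are equivalent. In case (b), $T=\sqrt{2\pi}\,|\mathcal X|$. To see this, note that $|\mathcal X|\,\|G_n\|_{\mathcal D}$ is the larger of the sums of the positive parts and of the negative parts of $G_n$ over $A$. Each sum has mean $\sum_An_x^{-1/2}/\sqrt{2\pi}$ and variance at most $\sum_An_x^{-1}$. Using $\mathbb EM\le\mathrm{CVaR}(M)$, and $\mathrm{CVaR}(W)\le(\mathbb EW^2/\delta)^{1/2}$ for the deviation $W$ from that mean, we get
$$0\le|\mathcal X|\,\mathrm{CVaR}(\|G_n\|_{\mathcal D})-\frac1{\sqrt{2\pi}}\sum_An_x^{-1/2}\le\Big(\frac2\delta\sum_An_x^{-1}\Big)^{1/2}.\tag{7}$$
Put $h=(vb/T)^{1/p}$.

*Lower bound: the online cost.* Fix a valid online auditor. Let $\nu_j$ be $c\kappa\,\mathbb E\tilde n$ at the end of stage $j$. It depends only on $U_0,\dots,U_j$, and by Lemma 10(ii) it satisfies (6) for every set $A$ of that stage. Averaging over $A$ shows that the mean of $\nu_j^{-p}$ on $U_j$ is at most $T/|A|$. By Jensen's inequality the mean of $\nu_j$ on $U_j$ is at least $hr^{-j}$, so $\sum_{U_j}\nu_j\ge h|\mathcal X|$.

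Form $U_{j+1}$ by deleting from each cell the points of $U_j$ with the largest $\nu_j$. The deleted points carry at least a fraction $1-r$ of this sum. Since $\nu_J\ge\nu_j$,
$$|\nu_J|\ge h|\mathcal X|\big(1+J(1-r)\big).$$

*Lower bound: the clairvoyant cost.* Let $\varphi=\big(\frac{1-r}{1-r^{1+p}}\big)^{1/p}$. Set $n_x=\varphi hr^{-i}$ on $U_i\setminus U_{i+1}$ for $i<J$, and $n_x=hr^{-J}$ on $U_J$. For a set $A$ of stage $j$,
$$\sum_An_x^{-p}=\frac{v_jb}{h^p}\Big((1-r^{1+p})\sum_{i=j}^{J-1}r^{i(1+p)}+r^{J(1+p)}\Big)=\frac{vb}{h^p}=T .$$
The size of this design is $|n|=h|\mathcal X|\big(1+\varphi J(1-r)\big)$.

In case (a) the design lies in every $\mathcal C$. In case (b), ratios between its coordinates are bounded in terms of $r$ and $J$, and $|A|\ge b$. By (7) it lies in every $\mathcal C$ after multiplication by $1+O_{r,J,\delta}(b^{-1/2})$. Lemma 10(i) and Lemma 8 turn it into a clairvoyant auditor.

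Let $\varepsilon\to0$, then $c\to1$ and $b\to\infty$. By (1), the supremum of the price is at least
$$\frac1\kappa\cdot\frac{1+J(1-r)}{1+\varphi J(1-r)} .$$
Letting $J\to\infty$ and then $r\to1$ gives $(1+p)^{1/p}/\kappa$. Finally, $(1+p)^{1/p}$ equals $2$ for $p=1$ and $9/4$ for $p=1/2$. ∎

### B.6 Proof of Theorem 7

The key step treats histories that share a known bound on their clairvoyant cost.

**Lemma 12 (A known budget).** Suppose each history $S$ in a menu has a design $n^S$ with $|n^S|\le B$ and $\mathbb E(\|G_{n^S}\|_S-1)_+\le\beta$. Then there is an online Gaussian rule that, on every $S$ in the menu, has expected size at most $16B$ and has probability at most $8\beta$ of ever publishing an estimate with error at least $12$.

*Proof.* **Step 1: reduction to a random history.** Let $l_x^S=\lceil\log_2n_x^S\rceil$, and let $[l_-,l_+]$ be an integer range containing all these levels. A *level rule* chooses online, for each $x$, a nondecreasing sequence of levels $\ell_k(x)$ in this range. At step $k$ it estimates $\theta_x$ from a single batch of size $2^{\ell_k(x)}$, opened when that level is first used.

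Write the noise of batch $(x,l)$ as $2^{-l/2}\xi_{x,l}$, with independent standard normal $\xi_{x,l}$. The size of the rule is at most $2\sum_x2^{\ell_K(x)}$.

There are finitely many level rules and finitely many histories. Apply the minimax theorem to the payoff
$$\frac{\text{size}}{8B}+\frac{\text{failure probability}}{4\beta}.$$
It then suffices to find, for each probability distribution on the menu, a randomized level rule with average size at most $8B$ and average failure probability at most $4\beta$.

So let $S$ be random. Pad it with end symbols to a common length $K^*$, and let $\mathcal F_k$ be generated by its first $k$ entries. On prefixes of probability zero, use level $l_+$.

**Step 2: when to abandon a level.** Fix $(x,l)$. Let $\chi=\mathbf 1\{l_x^S\le l\}$ indicate that level $l$ will turn out to be sufficient at $x$, and consider the martingale $W_k=2\mathbb E[\chi\mid\mathcal F_k]-1$.

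Define a stopping time $\tau$ as follows. If $W_0<0$, set $\tau=0$. At a step $k\ge1$ with $\tau\ge k$, stop if $W_k<0$. Otherwise stop with probability
$$\frac{\mathbb E[W_k^-\mid\mathcal F_{k-1}]}{\mathbb E[W_k^+\mid\mathcal F_{k-1}]},$$
using an independent uniform variable and reading $0/0$ as $0$. This ratio is at most $1$ because $W_{k-1}\ge0$. If no stop occurs through step $K^*$, set $\tau=\infty$. In that case $W_{K^*}\ge0$, so $\chi=1$.

Let $\mathcal G_k$ be generated by $\mathcal F_k$ and the uniform variables of all pairs $(x,l)$ through step $k$. These variables are independent of $S$, so $W_k=\mathbb E[2\chi-1\mid\mathcal G_k]$. The randomized stops were chosen to cancel the overshoot below zero:
$$\mathbb E\big[(2\chi-1)\mathbf 1\{\tau=k\}\mid\mathcal G_{k-1}\big]=\mathbb E\big[W_k\mathbf 1\{\tau=k\}\mid\mathcal G_{k-1}\big]=0\qquad(k\ge1).\tag{8}$$
Summing (8) and including the case $\tau=0$ gives $\mathbb E[(2\chi-1)\mathbf 1\{\tau<\infty\}]\le0$. Therefore
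$$\mathbb P(\tau<\infty)\le2\,\mathbb P(\chi=0).\tag{9}$$
Next define the weight $\omega=\chi\,(1+\mathbf 1\{\tau<\infty\})$. Then $\omega-1=(2\chi-1)\mathbf 1\{\tau<\infty\}$. Summing (8) over the steps after $k$ gives
$$0\le\omega\le2\chi,\qquad\mathbb E[\omega\mid\mathcal G_k]=1\ \text{ on }\{\tau>k\}.\tag{10}$$

**Step 3: the rule and its size.** Restore the indices and set $\ell_k(x)=\min\{l:\tau_{x,l}>k\}$. This is well defined because $\tau_{x,l_+}=\infty$, and it is nondecreasing in $k$. By (9),
$$\mathbb P(\ell_{K^*}(x)>l)\le2\,\mathbb P(l_x^S>l).$$
Hence $\mathbb E2^{\ell_{K^*}(x)}\le2\,\mathbb E2^{l_x^S}\le4\,\mathbb En_x^S$, and the average size is at most $8B$.

**Step 4: the errors.** Define
$$\zeta_{x,l}=\omega_{x,l}\,2^{-l/2}\xi_{x,l},\qquad V_k(x)=\zeta_{x,\ell_k(x)},\qquad M=\max_k\|V_k\|_S .$$
Since $\tau_{x,\ell_k(x)}>k$, equation (10) shows that $\mathbb E[V_k\mid\mathcal G_k,\xi]$ is exactly the noise vector of the rule at step $k$. The set $\mathcal D_k$ is $\mathcal G_k$-measurable and is part of $S$. So every error published at step $k$ is at most $\mathbb E[M\mid\mathcal G_k,\xi]$ in absolute value. Jensen's inequality and Doob's maximal inequality give
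$$\mathbb P(\text{some error}\ge12)\le\mathbb P\Big(\max_k\mathbb E\big[(M/6-1)_+\mid\mathcal G_k,\xi\big]\ge1\Big)\le\mathbb E(M/6-1)_+ .$$

To bound $M$, condition on $S$ and on all the uniform variables. The $\zeta_{x,l}$ are then independent centered Gaussians, and
$$V_k(x)=\sum_{l\le\ell_k(x)}\zeta_{x,l}-\sum_{l<\ell_k(x)}\zeta_{x,l}.$$
Both sums run over index sets that grow with $k$. As vectors, they are therefore partial sums of $V(x)=\sum_l\zeta_{x,l}$, each in a suitable order. By (10), the coordinates of $V$ are independent with variances at most $4\sum_{l\ge l_x^S}2^{-l}\le8/n_x^S$. The inequalities of Lévy and Anderson give, conditionally,
$$\mathbb P(M>6u)\le4\,\mathbb P(\|V\|_S>3u)\le4\,\mathbb P(\|G_{n^S}\|_S>u).$$
Integrating over $u\ge1$ yields $\mathbb E(M/6-1)_+\le4\beta$. ∎

*Upper bound: the benchmark.* Put $L=\log(1/\delta)$ and $P=1+\log\log(1/\rho_0)/L$. Now let $\bar\Phi(z)=\delta$, so that $z\ge1$ and $z^2\asymp L$. Define
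$$\Lambda(S)=\inf\{|n|:\psi_S(n)\le2\delta\},$$
which is nondecreasing along a history.

A lifetime-valid auditor is also valid for the single audit $\bigcup_k\mathcal D_k$ held at the end. Lemma 9 and Markov's inequality show that $\psi_S(\tilde n_K)\le2\delta$ with probability at least $1/2-o(1)$. By (1),
$$\liminf_{\varepsilon\to0}\varepsilon^2\,\mathrm{OPT}_\varepsilon(S)\ge\Lambda(S)/2 .\tag{11}$$

If $\psi_S(n)\le2\delta$, then $\|G_n\|_S$ has median at most $1$, and the largest variance $\sigma^2$ of its linear forms is at most $z^{-2}$. By Cauchy–Schwarz, $\rho(d)^2\le|n|\sigma^2$ for every $d$ in $S$. Hence $\Lambda(S)\ge z^2\rho_0^2$.

*Upper bound: one scale.* For $j\ge1$ let $B_j=2^jz^2\rho_0^2$, and let $\mathcal S_j$ be the menu of histories in $\mathcal S$ with $\Lambda(S)<B_j$. For $S\in\mathcal S_j$, take $n$ with $|n|<B_j$ and $\psi_S(n)\le2\delta$. Enlarge it in one of two ways.

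- If $2^j\le\rho_0^{-4}$, multiply it by $1+\log(j+1)/z^2$, which is $O(P)$.
- Otherwise add $\mu_x\log(j+1)$ to each $n_x$. This adds size $\log(j+1)\le2^{j/2}\le B_j$, and it bounds every variance by $1/\log(j+1)$.

In both cases the size is $O(PB_j)$, the median is still at most $1$, and $\sigma^{-2}\ge\max\{z^2,\log(j+1)\}$.

Multiply this design by a large absolute constant to obtain $n^S$. The median is now at most $1/2$. With $\sigma$ referring to $n^S$, isoperimetry gives
$$\mathbb E(\|G_{n^S}\|_S-1)_+\le\int_{1/2}^\infty e^{-u^2/(2\sigma^2)}\,\mathrm du\le e^{-1/(8\sigma^2)}\le\frac{\delta}{16(j+1)^2}.$$
Apply Lemma 12 and multiply all batch sizes by $144$. We obtain an online rule $\mathcal R_j$ for $\mathcal S_j$ with expected size $O(PB_j)$. Its probability of any error of size at least $1$ is at most $\delta/(2(j+1)^2)$.

*Upper bound: all scales.* At each step, publish the estimates of $\mathcal R_j$ for the least $j$ such that the current prefix lies in $\mathcal S_j$. When $j$ increases, start the new rule with its own batches and replay the prefix to it.

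Each rule is run along a single history of its own menu, so the total failure probability is at most $\sum_{j\ge1}\delta/(2(j+1)^2)<\delta$. The last index used has $B_j\le2\Lambda(S)$, so the total expected size is $O(P\Lambda(S))$. Lemma 8 and (11) give $\operatorname{price}(\mathcal S)=O(P)$.

*Lower bound.* Let $J=\lfloor\log_2(1/\rho_0)\rfloor\ge4$. Take atoms $1,\dots,J$ with masses $\mu_k=2^{k-J-1}\ge\rho_0$, and one more atom for the remaining mass. Let $d_k$ be the indicator of atom $k$, and let the menu consist of the prefixes $S_t=(d_1,\dots,d_t)$.

On $S_t$, a clairvoyant gives audit $k$ the error budget $\delta2^{k-t-1}$. Hoeffding's inequality shows that
$$\varepsilon^2\,\mathrm{OPT}_\varepsilon(S_t)\le\sum_{k\le t}2\mu_k^2\log(2^{t-k+2}/\delta)+o(1)=O(\mu_t^2L).$$

For an online auditor, let $E_k$ be the event that no audit before $k$ fails. Given $\mathcal H_k$, this event depends only on $\theta_1,\dots,\theta_{k-1}$, while $F_k$ depends only on $\theta_k$. By Lemma 9 the two are conditionally independent, and
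$$\delta\ge\sum_k\mathbb P(E_k\cap F_k)\ge\sum_k\mathbb E\Big[\mathbf 1_{E_k}\,2\bar\Phi\big(\sqrt{\tilde n_{k,k}}/\mu_k\big)\Big]-o(1).$$
We have $\mathbb P(E_k)\ge0.9$ and $\mathbb P(\tilde n_{k,k}\le2\mathbb E\tilde n_{k,k})\ge0.5$. The $k$th term is therefore at least $0.8\,\bar\Phi\big(\sqrt{2\mathbb E\tilde n_{k,k}}/\mu_k\big)$.

For small $\varepsilon$, some $k$ must then satisfy $\bar\Phi\big(\sqrt{2\mathbb E\tilde n_{k,k}}/\mu_k\big)\le2\delta/J$. This forces $\mathbb E\tilde n_{k,k}=\Omega\big(\mu_k^2\log(J/(2\delta))\big)$. By (1), the cost ratio on $S_k$ is $\Omega\big(1+\log(J/2)/L\big)=\Omega(P)$. ∎
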